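# Impossibility Theorems for Clustering with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's impossibility theorem can be escaped without giving up its central axiom, Consistency: one fixes either a length scale or the number of clusters. We show that a small amount of noise obstructs both escapes. Suppose a clustering function must recover a clear cluster structure when each point has a few wrong distances, say one for every hundred members of its cluster. With a fixed length scale, some consistent functions do this, and so do some polynomial-time functions. But no function is both, unless 3SAT and the planted clique problem have far faster algorithms than any known. This remains true when the function is told the number of clusters. With scale-invariance and a large fixed number of clusters, no consistent function does it at all. Neither theorem assumes an objective function or any symmetry.

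## 1 Introduction

A clustering method is *consistent* if its answer survives any change to the data that reinforces that answer. Kleinberg [12] proved that no consistent method is also scale-invariant and able to output every partition. The conflict disappears once the number of clusters or the unit of length is fixed, and so the theorem is often read as a statement about choosing these parameters.

That reading leaves a pattern in Kleinberg's examples unexplained. Single-linkage is consistent and fast, but one wrong distance can ruin it. Sum-of-pairs is consistent, but it is NP-hard to optimize. The centroid-based methods are not consistent. Is there a method that is consistent, fast, and resistant to noise?

We give two negative answers. The only requirement we add, *Tolerance*, concerns inputs whose clustering is evident and can be found by counting common neighbors. Our main theorem is that Consistency, Tolerance and polynomial running time are incompatible under either of two complexity assumptions, although any two of them can be achieved. The second theorem is unconditional. Consistency, Tolerance and Scale-Invariance are incompatible even for a fixed number of clusters, once that number exceeds a constant.

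Hardness results for clustering usually concern a chosen objective function. One can respond by changing the objective, or by noting that the hard inputs have no meaningful clusters [10]. Neither response is available here. There is no objective, and accuracy is required only on easy inputs. Consistency is what carries the requirement from the easy inputs to all the others.

**Other Work on Axioms and Noise.** Zadeh and Ben-David [19] study the axioms with the number of clusters fixed. Willson and Warnow [18] study unweighted graphs, where the length scale is fixed. They show that exact optimization of the Constant Potts Model, which includes correlation clustering [6], satisfies Consistency and several further axioms. These are the two settings we address. Other possibility results change the object being axiomatized [1, 13] or weaken Consistency [9]. Ackerman and Moore [2] prove, from different axioms, that robustness to perturbations cannot hold on *all* inputs.

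In semirandom models [11], an adversary may reinforce a planted solution. Consistency asks for the same invariance around whatever solution is returned. Our basic lemma adapts the passage from monotonicity to Pareto efficiency in social choice (see [16]), and its conclusion resembles the guarantee of a certified algorithm [14]. A conflict between a monotonicity condition and efficient computation is also known in mechanism design [17]. The hardness results that we reduce from are due to Manurangsi [15] and Alon et al. [4].

## 2 The Impossibility Theorems

We use the framework of [12]. A *distance function* $d$ assigns a positive number to each unordered pair of distinct points of $S=\{1,\dots,n\}$. A *clustering function* $f$ maps distance functions to partitions of $S$. For a partition $\Gamma$, we write $\Gamma(i)$ for the cluster containing $i$. We call $d'$ a $\Gamma$*-transformation* of $d$ if $d'\le d$ on pairs within clusters of $\Gamma$ and $d'\ge d$ on all other pairs.

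> SCALE-INVARIANCE. *Multiplying $d$ by a positive constant does not change $f(d)$.*

> CONSISTENCY. *Every $f(d)$-transformation $d'$ of $d$ has $f(d')=f(d)$.*

Let $d_\Gamma$ equal $1$ within the clusters of $\Gamma$ and $2$ between them. Call a pair an *error* of $d$ if $d$ and $d_\Gamma$ differ on it by more than $\varepsilon$. We say that $d$ is an $\varepsilon$*-noisy copy* of $\Gamma$ if all its values lie in $[1,2]$ and each point $i$ belongs to at most $\varepsilon|\Gamma(i)|$ errors. Every such $d$ is a metric.

> $\varepsilon$-TOLERANCE. *If $d$ is an $\varepsilon$-noisy copy of $\Gamma$, then $f(d)=\Gamma$.*

We write $(\varepsilon,k)$*-Tolerance* for the same requirement, imposed only when $\Gamma$ has exactly $k$ clusters. Both properties become weaker as $\varepsilon$ decreases.

**Theorem 2.1** *Fix $\varepsilon>0$. Suppose that a polynomial-time clustering function satisfies Consistency and $\varepsilon$-Tolerance. Then 3SAT with $m$ clauses can be solved in time $2^{m^{3/4}\operatorname{polylog} m}$, and a planted clique of size $N^{1/3}$ in the random graph $G(N,1/2)$ can be detected in polynomial time.*

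*The same conclusions follow if a polynomial-time algorithm, given $d$ and $k$, computes $f_k(d)$, where each $f_k$ always returns $k$ clusters and satisfies Consistency and $(\varepsilon,k)$-Tolerance.*

We do not rely on the Exponential Time Hypothesis, which has been refuted. The refuting algorithm, as reported in [15], has an exponent that is still nearly linear, far above the one here.

**Theorem 2.2** *For every $\varepsilon>0$ there is a constant $K$ such that, whenever $K\le k\le n-K$, no clustering function on $n$ points satisfies Scale-Invariance, Consistency and $(\varepsilon,k)$-Tolerance.*

We prove Theorem 2.2 in Section 3 and Theorem 2.1 in Section 4. First we check that each needs all three of its hypotheses. Single-linkage stopped at $k$ clusters is fast, scale-invariant and consistent [12]. For the other pairs of hypotheses, let $G_d$ be the graph of pairs at distance at most $3/2$, and consider two familiar rules.

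- *Correlation clustering* [6]. A partition *disagrees* with $G_d$ on each non-edge within a cluster and each edge between clusters. Return the partition with the fewest disagreements, breaking ties by a fixed order.
- *The common-neighbor rule* (compare [5]). Let $A(i)$ consist of $i$ and its neighbors in $G_d$. Link $i$ and $j$ if $|A(i)\cap A(j)|>\frac12\max(|A(i)|,|A(j)|)$, and return the connected components.

**Theorem 2.3** *Let $\varepsilon<1/8$.*

*(a) Correlation clustering satisfies Consistency and $\varepsilon$-Tolerance. Restricted to partitions with $k$ clusters, it satisfies Consistency and $(\varepsilon,k)$-Tolerance.*

*(b) The common-neighbor rule runs in polynomial time and satisfies $\varepsilon$-Tolerance. If $d$ is first rescaled to have maximum $2$, the rule satisfies Scale-Invariance and $(\varepsilon,k)$-Tolerance for every $k\ge2$.*

*Proof.* (a) Each change to $G_d$ made by a $\Gamma$-transformation lowers the cost of $\Gamma$ by one, and lowers any other cost by at most one. This gives Consistency.

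Now let $d$ be an $\varepsilon$-noisy copy of $\Gamma$, and let $\Gamma'\ne\Gamma$. Let $D$ be the set of pairs that share a cluster in exactly one of the two partitions. Point $i$ belongs to $\delta(i)=|\Gamma(i)\triangle\Gamma'(i)|$ pairs of $D$. Call $i$ *displaced* if $\delta(i)\ge|\Gamma(i)|/2$.

Every pair $ij\in D$ contains a displaced point. Indeed, if $\Gamma(i)=\Gamma(j)$, then $\Gamma'(i)$ and $\Gamma'(j)$ are disjoint, so $\delta(i)+\delta(j)\ge|\Gamma(i)|$. If instead $\Gamma'(i)=\Gamma'(j)$, then $\delta(i)+\delta(j)\ge|\Gamma(i)|+|\Gamma(j)|$. Hence the number $e$ of pairs in $D$ on which $\Gamma$ disagrees with $G_d$ satisfies
$$e\le\sum_{i\text{ displaced}}\varepsilon|\Gamma(i)|\le2\varepsilon\sum_i\delta(i)=4\varepsilon|D|.\tag{1}$$
The cost of $\Gamma'$ therefore exceeds that of $\Gamma$ by $|D|-2e>0$.

(b) In a noisy copy, $|A(i)\triangle\Gamma(i)|\le\varepsilon|\Gamma(i)|$. Two points in one cluster of size $s$ have $|A(i)\cap A(j)|\ge(1-2\varepsilon)s>(1+\varepsilon)s/2$, so they are linked. Two points in different clusters, the larger of size $s$, have $|A(i)\cap A(j)|\le2\varepsilon s<(1-\varepsilon)s/2$, so they are not.

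If there are at least two clusters, a point in the smallest one has some distance at least $2-\varepsilon$. Rescaling then multiplies $d$ by a factor between $1$ and $2/(2-\varepsilon)$. This leaves every non-error on the correct side of $3/2$, and the same argument applies. ∎

## 3 Challenges to a Partition

Both impossibility theorems come from a constraint on the output at *every* input. Given partitions $\Gamma$ and $\Gamma'$, call a pair *joined* if it shares a cluster only in $\Gamma'$, and *cut* if it shares a cluster only in $\Gamma$. For a given $d$ and $\varepsilon\le1$, we say that $\Gamma'\neq\Gamma$ *challenges* $\Gamma$ *at scale* $a$ if

1. every joined pair has distance at most $(1+\varepsilon)a$;
2. every cut pair has distance at least $a$;
3. each point $i$ belongs to at most $\varepsilon|\Gamma'(i)|$ cut pairs of distance less than $2a$.

**Lemma 3.1** *Suppose that $f$ satisfies Consistency and returns $\Gamma'$ on every $\varepsilon$-noisy copy of $\Gamma'$. Then $\Gamma'$ never challenges $f(d)$ at scale $1$. If $f$ also satisfies Scale-Invariance, the same holds at every scale.*

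*Proof.* Suppose that $\Gamma'$ challenges $\Gamma=f(d)$ at scale $a$. Define two distance functions as follows.

| Pair | $d^*$ | $d'$ |
|---|---|---|
| joined | $(1+\varepsilon)a$ | $d$ |
| cut | $\min(d,2a)$ | $d$ |
| together in both partitions | $a$ | $\min(d,a)$ |
| apart in both partitions | $2a$ | $\max(d,2a)$ |

By conditions 2 and 3, $d^*/a$ is an $\varepsilon$-noisy copy of $\Gamma'$, so $f(d^*)=\Gamma'$. By condition 1, $d'$ is a $\Gamma'$-transformation of $d^*$, so $f(d')=\Gamma'$. But $d'$ is also a $\Gamma$-transformation of $d$, so $f(d')=\Gamma$. ∎

We build challengers from *moves*. A move takes some clusters of $\Gamma$ and partitions their union in a different way. It is *valid* at scale $a$ if the resulting partition challenges $\Gamma$ at that scale. Conditions 1–3 involve only the points being repartitioned. Thus moves that are valid at the same scale and use disjoint families of clusters can be made together.

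To prove Theorem 2.2, we construct an input whose structure changes gradually across many scales. Every partition of it into $k$ clusters will admit two moves at a common scale, one removing clusters and the other adding the same number.

*Proof of Theorem 2.2.* We may assume $\varepsilon=1/q$ for an integer $q\ge2$. Suppose $f$ has all three properties. By [12, Theorem 3.1], no output of a scale-invariant, consistent function properly refines another. Every partition with $k$ clusters is an output of $f$, so every output has exactly $k$ clusters. By Lemma 3.1, no output is challenged by a partition with $k$ clusters.

*The input.* Set
$$b=32q,\qquad w=qb,\qquad h=q+1,\qquad \rho=16q^2hw,$$
and let $B$ be a sufficiently large multiple of $16q$. The *core* is a set of points with nested partitions $P_0,\dots,P_h$. The blocks of $P_0$ are single points, and those of $P_1$ have size $B$. For $1\le\ell<h$, each block of $P_{\ell+1}$ consists of $\rho^2$ blocks of $P_\ell$. The partition $P_h$ has one block.

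Write $n_\ell$ for the block size of $P_\ell$. Two core points have distance $(1+\varepsilon)^{\ell-1}$, where $\ell$ is least such that they share a block of $P_\ell$. The core has diameter $R=(1+\varepsilon)^{h-1}\ge2$.

Put $k^*=n_h/(16q)$ and $K=n_h$. Divide the remaining $n-n_h$ points into $k-k^*$ nonempty groups. Pairs within a group have distance $1/2$, and all pairs not yet specified have distance $2R$.

Let $\Gamma=f(d)$. Form $\Gamma'$ from the groups, together with a partition of the core into $k^*$ clusters that either refines or coarsens the restriction of $\Gamma$ to the core. If $\Gamma'\ne\Gamma$, then $\Gamma'$ challenges $\Gamma$, at scale $1/2$ in the first case and at scale $R$ in the second. So $\Gamma$ consists of the groups and $k^*$ clusters in the core. From now on we consider only the core.

*Removing clusters.* The average cluster size is $b/2$, so at least $k^*/2$ clusters have size at most $b$. The number of blocks of $P_1$ does not depend on $B$. Hence, for large $B$, some $w$ of these clusters meet exactly the same blocks of $P_1$. Call them *reserved*.

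For $0\le j\le h-2$, consider the move that divides the union of the reserved clusters according to $P_{j+1}$. It creates at most $b$ clusters, each with at least $w$ points. Joined pairs have distance at most $(1+\varepsilon)^j$, and cut pairs have greater distance. Each point is in fewer than $b=\varepsilon w$ cut pairs. So the move is valid at scale $(1+\varepsilon)^j$, and it lowers the number of clusters by some $t_j$ with $1\le t_j<w$.

It remains to find, for one value of $j$, a move on unreserved clusters that is valid at scale $(1+\varepsilon)^j$ and adds exactly $t_j$ clusters.

*Adding clusters.* Suppose first that some cluster has more than $n_h/\rho$ points. It is unreserved, and it meets more than $\rho\ge w$ blocks of $P_{h-1}$. Split off its intersections with $t_0$ of these blocks as separate clusters. All cut pairs have distance $R\ge2$, so this move is valid at scale $1$.

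Otherwise, put $M_j=n_{j+2}/\rho$ for $0\le j\le h-2$. Place an unreserved cluster in class $0$ if its size lies in $[4q,M_0]$, and in class $j\ge1$ if its size lies in $(M_{j-1},M_j]$. Clusters smaller than $4q$ cover at most $n_h/4$ points. For large $B$, so do the reserved clusters. Hence some class $j$ covers at least a $1/(2h)$ fraction of the core, and therefore of some block $X$ of $P_{j+2}$.

Let $C$ be in class $j$. Then $n_j\le|C|/(4q)$. This is immediate for $j=0$, and for $j\ge1$ it follows from $|C|>M_{j-1}=\rho n_j$. Collect the intersections of $C\cap X$ with blocks of $P_j$, one at a time, until none remain or their union $Y_C$ has at least $|C|/(4q)$ points. Then
$$\frac{|C\cap X|}{4q}\le|Y_C|\le\frac{|C|}{2q}.$$
Each $Y_C$ has at most $M_j$ points, and their total size is at least $n_{j+2}/(8qh)=2qwM_j$. We can therefore form $t_j$ disjoint unions of sets $Y_C$, each of size between $qM_j$ and $(q+1)M_j$. Make each union a new cluster, leaving all other points where they are. No old cluster becomes empty, so this adds $t_j$ clusters.

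Joined pairs lie in $X$, so they have distance at most $(1+\varepsilon)^{j+1}$. Cut pairs lie in different blocks of $P_j$, so they have distance at least $(1+\varepsilon)^j$. A point that moves belongs to at most $M_j$ cut pairs, and its new cluster has at least $qM_j$ points. A point left in $C$ belongs to at most $|C|/(2q)$ cut pairs, and at least half of $C$ remains. The move is thus valid at scale $(1+\varepsilon)^j$.

In either case the two moves together give a challenger with $k$ clusters, a contradiction. ∎

## 4 Efficient Clustering and Consistency

Without Scale-Invariance, only challenges at scale $1$ matter. For $\varepsilon<1/8$, an unchallenged partition then always exists, by Theorem 2.3(a) and Lemma 3.1. We show that it is hard to find.

We identify a graph with the distance function equal to $1$ on edges and $2$ on non-edges. When $d$ is a graph and $a=1$, the function $d'$ in the proof of Lemma 3.1 is a graph and is itself an $\varepsilon$-noisy copy of $\Gamma'$. So in this case the lemma needs Consistency and Tolerance only on graphs.

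Call a graph $H$ $(s,\sigma)$*-sparse* if every set of $s$ vertices spans at most $\sigma\binom s2$ edges. The $\sigma$*-gap problem* is to decide, given an $N$-vertex graph $H$ and $2\le s\le N$, whether $H$ has an $s$-clique or is $(s,\sigma)$-sparse, under the promise that one of these holds. For every constant $\sigma>0$, the following are known.

- 3SAT with $m$ clauses reduces to the $\sigma$-gap problem in time $2^{m^{3/4}\operatorname{polylog}m}$. This is [15, Theorems 6 and 7], with the parameter $\ell$ there set to a large constant times the $3/4$ power of the number of variables.
- A polynomial-time algorithm for the $\sigma$-gap problem gives one for detecting a planted clique of size $N^{1/3}$ in $G(N,1/2)$ [4].

Theorem 2.1 is therefore a consequence of the following statement.

**Theorem 4.1** *Let $q\ge2$ be an integer, $\varepsilon=1/q$, and $\sigma=2^{-14}q^{-8}$. Suppose that $f$ satisfies Consistency and $\varepsilon$-Tolerance on graphs. Then the $\sigma$-gap problem can be solved in time polynomial in $N$ and $q$, with one evaluation of $f$. The same holds for a family $f_k$ as in Theorem 2.1.*

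We begin with three moves. Here "valid" refers to scale $1$: every joined pair is an edge, and the number of cut edges at each point is at most $1/q$ times the size of its new cluster. Write $e(C)$ for the number of edges inside $C$.

**Lemma 4.2** *Let $\Gamma$ be a partition of the vertices of a graph.*

*(a) If a cluster $C$ has $|C|\ge2q$ and $2e(C)\le|C|^2/(8q^2)$, then a valid move splits it in two.*

*(b) Let $U$ be a clique with at least $4q^2M$ points, where $M>0$. If every cluster meeting $U$ has size between $2q$ and $M$, then a valid move on these clusters adds exactly one cluster.*

*(c) Consider a family of more than $\nu bq$ clusters, each of size at most $b$, whose union is covered by $\nu$ disjoint cliques. Then a valid move on a subfamily lowers the number of clusters.*

*Proof.* (a) Let $x=\lfloor|C|/(2q)\rfloor\ge|C|/(4q)$. Fewer than half the points of $C$ have more than $x/q\ge|C|/(4q^2)$ neighbors in $C$. Split off $x$ points that have at most $x/q$ such neighbors. Each is in at most $x/q$ cut edges, and each remaining point is in at most $x\le(|C|-x)/q$.

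(b) From each cluster $C$ meeting $U$, take $\min(|C\cap U|,\lfloor|C|/(2q)\rfloor)$ points of $U$. This number is at least $|C\cap U|/(4q)$, so the points taken form a clique of size at least $qM$. Make it a new cluster. Each of its points is in at most $M$ cut edges. A point left in $C$ is in at most $|C|/(2q)$ cut edges, and at least half of $C$ remains.

(c) Whenever one of the cliques contains at least one but fewer than $bq$ points of the family, discard from the family all clusters meeting that clique. Each clique causes this at most once, and fewer than $bq$ clusters are discarded each time. So a nonempty subfamily survives. Divide its union according to the cliques. Each new cluster is a clique with at least $bq$ points, and each point is in fewer than $b$ cut edges. The new clusters are all larger than the old ones, so there are fewer of them. ∎

Given $H$ and $s$, set
$$b=16qN,\qquad J=Nbq+1,\qquad B=48qJ,\qquad M=\frac{sB}{8q^2}.$$
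Note that $B\ge8q^3N$ and $M\ge2q$. Form a graph $G$ by replacing each vertex $u$ of $H$ with a clique $V_u$ of size $B$, and joining $V_u$ completely to $V_v$ whenever $uv$ is an edge. Call a set $C$ of vertices of $G$ *heavy* if $|C|>M$ and $2e(C)>|C|^2/(8q^2)$. Call a cluster *tiny* if it has fewer than $2q$ points.

**Lemma 4.3** *(a) If $H$ is $(s,\sigma)$-sparse and has an edge, then $G$ has no heavy set.*

*(b) Suppose that $H$ has an $s$-clique. If a partition of $G$ has no heavy cluster, and has at most $B/2$ points in tiny clusters, then some valid move adds exactly one cluster.*

*Proof.* (a) Since $H$ has an edge, $\sigma\binom s2\ge1$, and so $s\ge128q^4$. Every set $W$ of vertices of $H$ satisfies
$$2e_H(W)\le\sigma\bigl(s^2+|W|(|W|-1)\bigr).$$
For $|W|\le s$ this follows by enlarging $W$, and for $|W|>s$ by averaging over its subsets of size $s$.

Given $C$, put each vertex $u$ in $W$ independently with probability $|C\cap V_u|/B$. The expectation of $|W|(|W|-1)$ is at most $|C|^2/B^2$. The number of edges of $C$ between different cliques $V_u$ is $B^2$ times the expectation of $e_H(W)$. Adding the edges within the cliques, we get
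$$2e(C)\le\sigma(s^2B^2+|C|^2)+B|C|.$$
If $|C|>M$, then $sB<8q^2|C|$, and hence
$$\frac{2e(C)}{|C|^2}\le\sigma(64q^4+1)+\frac{8q^2}{s}\le\frac1{8q^2}.$$

(b) If some cluster has more than $M$ points, apply Lemma 4.2(a). Otherwise, take a clique of size $sB$ in $G$ and delete its points that lie in tiny clusters. At least $sB/2=4q^2M$ points remain, so Lemma 4.2(b) applies. ∎

*Proof of Theorem 4.1.* If $H$ has no edges, the answer is immediate. Otherwise compute $f(G)$, and report a clique exactly when some cluster is heavy. By Lemma 4.3(a), this is correct when $H$ is sparse.

Suppose $H$ has an $s$-clique. By Lemma 3.1, $f(G)$ admits no valid move. Applying Lemma 4.2(c) with size bound $2q$ and the $N$ cliques $V_u$, we see that there are at most $2q^2N$ tiny clusters. They cover at most $4q^3N\le B/2$ points. By Lemma 4.3(b), some cluster is heavy.

Now consider a family $f_k$. Take $L=6J+2$ disjoint copies of $G$, with no edges between them. Set $k=LB/(8q)=6LJ$, and let $\Gamma$ be the output of $f_k$. Report a clique exactly when some cluster is a heavy subset of one copy. This is again correct when $H$ is sparse. So suppose that $H$ has an $s$-clique and that no such cluster exists. We construct a challenger with exactly $k$ clusters, contradicting Lemma 3.1.

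Call a cluster *small* if it has at most $b$ points. The average cluster size is $8qN=b/2$, so at least $3LJ$ clusters are small. Call a cluster *spanning* if it meets more than one copy. Splitting a spanning cluster along the copies cuts no edges, and is always valid.

Suppose there are at least $2LJ$ spanning clusters. Apply Lemma 4.2(c) to $LJ>LNbq$ small clusters. This lowers the number of clusters by some $t\le LJ$. Restore the number by splitting in two each of $t$ spanning clusters outside this family.

Otherwise, more than $LJ$ small clusters are not spanning, so some copy $G_0$ contains $J>Nbq$ of them. Apply Lemma 4.2(c) to these, lowering the number of clusters by some $t\le J$. A cluster meeting $r\ge2$ copies can be split so as to add any number of clusters up to $r-1\ge r/2$. So if at least $2J$ copies meet spanning clusters, we can restore the number by splitting.

Finally, suppose fewer than $2J$ copies meet spanning clusters. Tiny clusters cover fewer than $2qk=LB/4$ points in total. Hence at least $L/2=3J+1$ copies have at most $B/2$ points in tiny clusters. At least $J$ of these copies differ from $G_0$ and meet no spanning cluster. Applying Lemma 4.3(b) in $t$ of them restores the number of clusters. ∎

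## 5 Relaxing the Properties

We first ask how much noise an efficient consistent function *can* correct. Tolerance lets the number of errors at a point grow with the size of its cluster. If we instead fix one error budget for all large clusters, the obstacle disappears. So efficiency can be recovered by building in a scale of cluster *size*, much as Kleinberg's conflict is resolved by building in a scale of length.

**Theorem 5.1** *For each integer $\Delta\ge0$ there is a consistent clustering function, computable in time polynomial in $n$ independently of $\Delta$, with the following property. It returns $\Gamma$ whenever $\Gamma$ disagrees with $G_d$ on at most $\Delta$ pairs at each point, and on no pairs at points in clusters smaller than $4\Delta+3$.*

*In particular, Consistency and $\varepsilon$-Tolerance can be achieved in polynomial time for $\varepsilon=1/\sqrt{7n}$.*

*Proof.* Let $T(G)$ be the largest subgraph of $G$ in which every edge lies in at least $2\Delta+1$ triangles. This is a *truss* [8]. It is found by repeatedly deleting edges that lie in too few triangles, and it is monotone in $G$. Write $E(\Pi)$ for the set of pairs within blocks of a partition $\Pi$.

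Let $G=G_d$, and let $\Pi_0$ be the partition into single points. Let $\Pi_{r+1}$ consist of the components of $E(\Pi_r)\cup T(G\cup E(\Pi_r))$. Within $n$ steps this sequence stabilizes at a partition $\Pi$. By monotonicity and induction, for every partition $\Lambda$,
$$T(G\cup E(\Lambda))\subseteq E(\Lambda)\quad\Longrightarrow\quad\Pi\text{ refines }\Lambda.\tag{2}$$
Output the blocks of $\Pi$ that have more than one point. Group the remaining points greedily into cliques: in order of index, each joins the earliest group to which it is completely adjacent, or else starts a new group.

For Consistency, let $G'$ arise from a transformation with respect to this output, and define $\Pi'_r$ and $\Pi'$ from $G'$. The greedy groups are already cliques, so $G'\subseteq G\cup E(\Pi)$. Applying (2) to $G'$ shows that $\Pi'$ refines $\Pi$. Conversely, every edge of $T(G\cup E(\Pi_r))$ lies within a block of $\Pi$, and so belongs to $G'\cup E(\Pi_r)$. By induction, $\Pi_r$ refines $\Pi'_r$ for all $r$. Thus $\Pi'=\Pi$. Among the remaining points, the only changes are deletions of edges between groups, and these affect no greedy choice.

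Now let $\Gamma$ be as in the statement. An edge between its clusters lies in at most $2\Delta$ triangles of $G\cup E(\Gamma)$, so $\Pi$ refines $\Gamma$ by (2). In a cluster of size at least $4\Delta+3$, any two points have at least $2\Delta+1$ common neighbors inside the cluster. Such a cluster is connected in $T(G)$, and so is a block of $\Pi$. Each smaller cluster is an isolated clique. Either it is a block of $\Pi$, or its points remain single and the greedy step reunites them.

For the last assertion, take $\Delta=\lfloor\varepsilon n\rfloor$. If some point belongs to an error, then $\Delta\ge1$, and its cluster has size at least $1/\varepsilon=7\varepsilon n\ge4\Delta+3$. ∎

In the other direction, Theorem 4.1 allows $q$ to grow. Assume that for no $\gamma>0$ can 3SAT be solved in time $O(2^{m^{1-\gamma}})$. Then for every $\delta\in(0,1)$, the gap problem with $\sigma=2^{-(\log N)^{1-\delta/2}}$ has no polynomial-time algorithm [15, Theorem 1]. Our reduction has polynomial size, so this assumption excludes even $\varepsilon=2^{-(\log n)^{1-\delta}}$.

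Next we relax the demand for exact answers. Say that two sets are $\gamma$*-close* if their Jaccard distance $|A\triangle C|/|A\cup C|$ is at most $\gamma$. Weaken Consistency to require only that each cluster of $f(d')$ be $\gamma$-close to some cluster of $f(d)$. Weaken Tolerance to require only that each cluster of $\Gamma$ be $\gamma$-close to some cluster of the output.

**Theorem 5.2** *For every fixed $\gamma<1/2$, the first assertion of Theorem 2.1 holds with both properties weakened in this way.*

*Proof.* Choose $q$ with $1/q\le\varepsilon$ and $1-1/q>2\gamma$. Each move in Lemma 4.2 creates a cluster $Z$ such that $|Z\cap C|\le|Z\cup C|/q$ for every old cluster $C$. Suppose such a move applies to $f(G)$, and take $d'$ as in Lemma 3.1. Then $Z$ is $\gamma$-close to a cluster of $f(d')$, which is $\gamma$-close to a cluster of $f(G)$. This violates the triangle inequality for Jaccard distance. So none of the three moves applies, which is all that the first part of the proof of Theorem 4.1 uses. ∎

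By contrast, the theorem fails for Kleinberg's Refinement-Consistency, which allows $f(d')$ to be any refinement of $f(d)$. One can run the common-neighbor rule, keep its answer if $G_d$ is a noisy copy of that answer, and otherwise return a single cluster.

Finally, we can replace Tolerance by an approximation guarantee. Correlation clustering on graphs has a deterministic polynomial-time $4$-approximation. Its weighted form, with cost
$$\sum_{\Gamma(i)=\Gamma(j)}\max(d(i,j)-2,\,0)+\sum_{\Gamma(i)\ne\Gamma(j)}\max(2-d(i,j),\,0),$$
has an $O(\log n)$-approximation. Both results are in [7]. The next theorem shows that neither guarantee can be expected from an efficient consistent function.

**Theorem 5.3** *Let $f$ be a consistent polynomial-time clustering function.*

*(a) If $f$ approximates correlation clustering on graphs within a constant factor, then the conclusions of Theorem 2.1 hold.*

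*(b) If $f$ approximates the weighted cost within a factor $n^{1-\delta}$ for some $\delta>0$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\alpha$ be the approximation factor.

(a) Take $\varepsilon<1/(4\alpha+4)$. Suppose a graph $G$ is an $\varepsilon$-noisy copy of $\Gamma$, but $f(G)=\Gamma'\ne\Gamma$. Let $D$ and $e$ be as in (1). Change $G$ outside $D$ to agree with both partitions. By Consistency the output is still $\Gamma'$. But its cost is $|D|-e>\alpha e$, while $\Gamma$ has cost $e$. Thus $f$ is $\varepsilon$-tolerant on graphs, and Theorem 4.1 applies.

(b) Given an $n$-vertex graph, set $d=1$ on edges and $d=2+n^3$ on non-edges. The optimal cost is less than $n^2$, so every cluster of $\Gamma=f(d)$ is a clique. Let $c$ be the largest cluster size, and let $Q$ be a maximum clique, of size $\omega$. Form $\Gamma'$ by removing the points of $Q$ from their clusters and making $Q$ a cluster.

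Raise to $2$ the distance on every edge separated by both partitions. The output remains $\Gamma$. Its cost is at least $\omega(\omega-c)/2$, while that of $\Gamma'$ is at most $\omega c$. Hence $c\le\omega\le(2\alpha+1)c$. For every $\delta'>0$, approximating $\omega$ within $n^{1-\delta'}$ is NP-hard [20]. ∎

It matters here that one function must succeed on every input. The pivot algorithm of [3] is consistent on graphs for each fixed order of the points, and it is a $3$-approximation on average over orders.

Three questions remain open. We do not know whether $\mathrm P\ne\mathrm{NP}$ alone excludes the functions in Theorem 2.1. The constant $K$ in Theorem 2.2 is very large, and our proof says nothing about small $k$. And the largest noise rate that an efficient consistent function can correct is located only between order $n^{-1/2}$ and, conditionally, $2^{-(\log n)^{1-\delta}}$.
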